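# A Determinant Formula for the Likelihood of Strategic Network Formation with Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individual who values friends in common chooses among $2^n$ overlapping portfolios of links, and the probability of her choice is an $n$-dimensional integral. We show that in a dense network this probability is a product of binary choice probabilities times one determinant, up to a relative error of $n^{-1+\alpha}$ for every $\alpha>0$. Links may be complements or substitutes, and the interaction matrix may have any rank. The error is small enough for the formula to serve as the likelihood of an entire network. It yields an asymptotically efficient estimator that needs neither simulation nor a solution of the choice problem. It also identifies the preference for friends in common when the separable payoffs are unrestricted functions of types. A companion formula gives the likelihood of the least equilibrium of a large supermodular game.

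**Keywords:** network formation, clustering, bundle choice, likelihood, efficiency, supermodular games

## 1 Introduction

Much of discrete choice analysis rests on having a formula for choice probabilities. No such formula has been available when many binary choices interact and each carries its own utility shock. This is the situation of a person who chooses friends, a consumer who chooses a bundle (Gentzkow, 2007), and a firm that chooses locations (Jia, 2008; Arkolakis, Eckert and Shi, 2025). The choices are determined simultaneously, so multiplying their binary choice probabilities does not give the likelihood (Heckman, 1978).

Ridder and Sheng (2020) meet this problem in network formation under incomplete information. They extend Leung (2015) to utility that is nonseparable in an individual's own links, and use the Legendre transform to analyze her decision when there are finitely many types. Their estimator matches marginal link probabilities, which are simulated or replaced by a limit. They point out that the joint distribution of links carries further information, but they do not derive it.

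In this paper, we derive that distribution. Let $h_j$ be the marginal utility of link $j$ at the observed portfolio $g$, net of the shock. Let $V$ be the matrix of interactions between links, and let $F$ and $f$ be the cdf and density of the shocks. Then

$$
\Pr(G=g)\approx\prod_{j=1}^n\pi_j\cdot\det\Big(I-\tfrac12\operatorname{diag}\Big(\frac{f(h_j)}{\pi_j}\Big)V\Big),\qquad \pi_j=F(h_j)^{g_j}(1-F(h_j))^{1-g_j}.
$$

The relative error is $O(n^{-1+\alpha})$, except on portfolios whose total probability vanishes faster than any power of $n$. The product is the probability that no single link change is profitable. The determinant accounts for all joint changes. It plays the role of the Jacobian in a linear simultaneous system (Lee, 2004), although the outcomes here are discrete.

The proof has two main ideas. First, the links that are close to indifference form an approximate Poisson process, and in the Poisson model the formula holds exactly. The payoff vectors at which the different portfolios are optimal tile the space, and the mean volume of a tile is a determinant. Second, adding and dropping links enter symmetrically. This cancels the error of order $n^{-1/2}$, which would otherwise accumulate over the individuals in a network.

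The formula has three consequences. Maximizing it gives an estimator that attains the efficiency bound of the exact model. The interaction matrix is identified from one network without the rank condition that moment methods require. Finally, the same argument gives a closed form for the likelihood of a dense supermodular game.

The closest work computes such likelihoods by simulation. Krauth (2006) and Soetevent and Kooreman (2007) do so for peer groups. Graham and Pelican (2023) do so for general supermodular games, including sparse ones that we do not cover. Other methods avoid the likelihood by using bounds (Ciliberto and Tamer, 2009; Fan and Yang, 2025; Gao and Li, 2026). The product in our formula is the pseudo-likelihood of Besag (1975), and it is also the upper bound of Ciliberto and Tamer. Our choice model is known in machine learning as perturb-and-MAP with unary perturbations (Papandreou and Yuille, 2011).

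We borrow several devices. Separating local from global optimality follows Skovgaard (1990). The Poisson identities are relatives of the ballot theorem (Takács, 1967), and the one for least equilibria is a form of its multitype version (Chaumont and Liu, 2016). Our covering argument is Maurey's (Pisier, 1981). Using excess variance to identify interactions goes back to Glaeser, Sacerdote and Scheinkman (1996) and Graham (2008). To our knowledge, the likelihood formulas and the efficiency result are new.

Section 2 sets out the model. Section 3 gives the formula, and Section 4 applies it to estimation. Section 5 treats supermodular games, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

**Utility.** An individual chooses a portfolio $g\in\{0,1\}^n$ to maximize

$$
U(g)=\sum_{j=1}^n(u_j-\epsilon_j)g_j+\tfrac12g'Vg, \tag{2.1}
$$

where $V$ is symmetric with zero diagonal. The maximizer $G$ is almost surely unique, and we write $P(g)=\Pr(G=g)$. The payoffs $u$ and $V$ are nonrandom and may change with $n$.

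**Assumption 1.** *(i) The $\epsilon_j$ are i.i.d. with known cdf $F$. The density $f$ is positive, bounded and three times continuously differentiable. (ii) $|u_j|\le B$ and $|V_{jl}|\le B/n$ for all $j,l$.*

The constant $B$ is arbitrary, so the total effect of the other links on a given link can be large. The signs and the rank of $V$ are unrestricted.

**The large portfolio problem.** For $p\in(0,1)^n$, define

$$
\Psi(p)=u'p+\tfrac12p'Vp-\sum_j\int_{1/2}^{p_j}F^{-1}(q)\,dq .
$$

Up to a constant, this is the expected utility of taking each link $j$ when its shock lies below the $p_j$-quantile.

**Assumption 2.** *There are $m\in(0,1)^n$ and a constant $\lambda>0$ such that $\Psi(m)-\Psi(p)\ge\lambda\|p-m\|^2$ for all $p\in(0,1)^n$.*

This requires the global maximum of $\Psi$ to be unique and nondegenerate. It allows other local maxima, and it plays the role of the conditions that Ridder and Sheng place on their auxiliary variable. A sufficient condition is that the largest eigenvalue of $V$ is at most $1/\sup f-2\lambda$. The first- and second-order conditions give

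$$
t:=u+Vm,\qquad m_j=F(t_j),\qquad D^{-1}-V\succeq2\lambda I, \tag{2.2}
$$

where $D=\operatorname{diag}(d_j)$ and $d_j=f(t_j)$.

**Example 2.1 (Network formation).** Consider the game of Ridder and Sheng with $n+1$ individuals. Fix the characteristics $X$ and a Bayesian Nash equilibrium. In their notation, individual $i$ solves (2.1) with

$$
u_j=\mathbb E[u_{ij}\mid X],\qquad V_{jl}=\mathbb E[v_{i,jl}\mid X]/(n-1),
$$

where $v_{i,jl}$ is her gain from linking to both $j$ and $l$. The rows of the network are independent. In Section 3, the characteristics need not be discrete and the equilibrium need not be symmetric.

**Example 2.2 (Bundles and potential games).** With goods or locations in place of links, (2.1) is a model of bundle choice. It also describes a binary potential game in which the players select the maximizer of the potential (Fox and Lazzati, 2017).

## 3 Choice Probabilities

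Let $h(g)=u+Vg$. Call $g$ *stable* if $g_j=1\{\epsilon_j\le h_j(g)\}$ for all $j$. The probability that a given $g$ is stable is

$$
Q(g)=\prod_j\pi_j(g),\qquad \pi_j(g)=F(h_j(g))^{g_j}\big(1-F(h_j(g))\big)^{1-g_j}.
$$

Let $R(g)$ be the diagonal matrix of the hazards $r_j(g)=f(h_j(g))/\pi_j(g)$. Define

$$
\Delta(g)=\det\big(I-\tfrac12R(g)V\big),\qquad \mathcal L(g)=Q(g)\Delta(g). \tag{3.1}
$$

With logistic shocks, $r_j(g)=|g_j-F(h_j(g))|$. Evaluating $\mathcal L$ does not require $m$ or any optimization.

**Theorem 3.1 (Likelihood).** *Suppose that Assumptions 1–2 hold. For each $\alpha>0$ there is a set $\mathcal G\subseteq\{0,1\}^n$ such that, for every $A>0$,*

$$
\Pr(G\notin\mathcal G)\le Cn^{-A}\qquad\text{and}\qquad\max_{g\in\mathcal G}\Big|\frac{P(g)}{\mathcal L(g)}-1\Big|\le Cn^{-1+\alpha}.
$$

*The constant $C$ depends only on $(\alpha,A,B,\lambda,F)$.*

*Proof.* See Appendix A.2.

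To see where the determinant comes from, write $P(g)=Q(g)\rho(g)$, where $\rho(g)$ is the probability that $g$ is optimal given that it is stable. Given stability, the signed margins $y_j=\epsilon_j-h_j(g)$ are independent. Regard each as a point $(j,y_j)$. For any finite set $S$ of points $(j,y)$, define

$$
z_j(S)=\sum_{(j,y)\in S}\operatorname{sign}y,\qquad M(S)=\sum_{(j,y)\in S}|y|,\qquad \Gamma(S)=M(S)-\tfrac12z(S)'Vz(S). \tag{3.2}
$$

Reversing the choices in $S$ lowers utility by exactly $\Gamma(S)$. We call $S$ *improving* if $\Gamma(S)<0$, so that $\rho(g)$ is the probability that no set is improving. Only margins of order $1/n$ turn out to matter, and these are approximately Poisson. In the Poisson model, the probability can be calculated exactly.

**Proposition 3.1 (Poisson identity).** *Let $V$ be symmetric with zero diagonal. Let $D=\operatorname{diag}(d_j)$, with $d_j>0$ and $D^{-1}-V$ positive definite. Suppose that the points with index $j$ form a Poisson process on $\mathbb R$ with intensity $d_j$, independently across $j$. Then*

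$$
\Pr(\text{no finite set is improving})=\det(I-DV).
$$

*Proof.* See Appendix A.2.

The proposition holds in every dimension and does not require $V$ to be small. In the actual problem, option $j$ has intensity $r_j(g)$ on one side of zero and no intensity on the other. The factor $\frac12$ in (3.1) averages the two sides. Because $\Gamma$ is unchanged when all signs are reversed, this averaging has no first-order effect. The resulting accuracy lets us multiply the formula over the rows of a network.

**Corollary 3.1 (Likelihood of a network).** *Let $G_1,\dots,G_N$ be independent portfolios, with $N=O(n)$, that satisfy Assumptions 1–2 with common constants. For all $\alpha,A>0$, with probability $1-O(n^{-A})$,*

$$
\sum_i\ln P_i(G_i)=\sum_i\ln\mathcal L_i(G_i)+O(n^{\alpha}).
$$

*Moreover, their joint law is within $O(n^{-1/2+\alpha})$ in total variation of the law proportional to $\prod_i\mathcal L_i(g_i)1\{g_i\in\mathcal G_i\}$.*

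*Proof.* See Appendix A.2.

The log-likelihood of the network is of order $n^2$, and the formula reproduces it up to $n^\alpha$.

**Remark 3.1.** We do not use the representation in Theorem 3.1 of Ridder and Sheng, which needs a qualification when links are substitutes. Take three individuals, one type and eigenvalue $v<0$. Write $b_j=U_{ij}-\epsilon_{ij}$ in their notation, and suppose that $0<b_1<|v|/2$ and $b_2<0$. The optimal portfolio is empty. Their auxiliary variable is at the kink $b_1/(2|v|)$, so their rule forms the first link. This event has positive probability.

## 4 Estimation

We observe $N$ independent portfolios, such as the rows of one network. The payoffs are linear in a parameter $\vartheta$ of fixed dimension, centered so that its true value is zero:

$$
u_i(\vartheta)=u_i+\sum_k\vartheta_ku_i^k,\qquad V_i(\vartheta)=V_i+\sum_k\vartheta_kV_i^k .
$$

Let $\ell(\vartheta)=\sum_i\ln\mathcal L_{i,\vartheta}(G_i)$. Let $\zeta_i$ be the gradient of its $i$th term at zero, and let $\hat{\mathcal I}=N^{-1}\sum_i\zeta_i\zeta_i'$.

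**Assumption 3.** *(i) $N/n$ is bounded away from zero and infinity. (ii) Assumptions 1–2 hold with common constants for all $i$ and all $\vartheta$ in a fixed ball around zero. (iii) $|V^k_{i,jl}|\le B/n$ and $\|u_i^k+V_i^km_i\|_\infty\le B/\sqrt n$, where $m_i$ is evaluated at $\vartheta=0$. (iv) The smallest eigenvalue of $\hat{\mathcal I}$ exceeds a positive constant with probability tending to one.*

Part (iii) is a normalization that accommodates two kinds of parameters. An ordinary coefficient $\theta$ shifts the thresholds $t$. It enters as $\vartheta=\sqrt n(\theta-\theta_0)$ and is estimated at the rate $n$. A change in $V$ that is offset by $u$ leaves $t$ fixed. It enters unscaled and is estimated at the rate $\sqrt n$. Part (iv) is the usual nonsingularity condition, which we verify in a leading case below.

**Theorem 4.1 (Efficiency).** *Under Assumption 3, there are nonrandom matrices $\mathcal I_n=\hat{\mathcal I}+o_p(1)$ such that*

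$$
Z_n:=(N\mathcal I_n)^{-1/2}\sum_i\zeta_i\xrightarrow{d}N(0,I)
$$

*and the following hold.*

*(i) With probability tending to one, $\ell$ is strictly concave on $\{\|\vartheta\|\le n^{-1/5}\}$ and has a unique stationary point $\hat\vartheta$ there. It satisfies $(N\mathcal I_n)^{1/2}\hat\vartheta=Z_n+o_p(1)$.*

*(ii) For any bounded sequence $x_n$ and $\vartheta_n=(N\mathcal I_n)^{-1/2}x_n$, the exact likelihood satisfies*

$$
\sum_i\ln\frac{P_{i,\vartheta_n}(G_i)}{P_{i,0}(G_i)}=x_n'Z_n-\tfrac12\|x_n\|^2+o_p(1).
$$

*Proof.* See Appendix A.3.

Part (ii) says that the exact model is locally asymptotically normal, with the score of our formula as its central sequence. By part (i), $\hat\vartheta$ has no asymptotic bias and attains the bound of the convolution theorem (van der Vaart, 1998, Chapter 8). Standard errors come from $(N\hat{\mathcal I})^{-1}$.

**Remark 4.1.** If all parameters are ordinary coefficients, the derivatives of $\ln\Delta$ in $\vartheta$ are $O(n^{-1/2})$. Dropping the determinant then moves the estimator by $O_p(n^{-1/2})$, which is the order of its standard error. When $f$ is log-concave, the pseudo-likelihood is globally concave, so its maximizer supplies a starting value inside the ball in part (i).

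**Identification without a rank condition.** Suppose that the options fall into $T$ groups with shares $\nu_a$ bounded away from zero. Let $u_j=u_a$ and $V_{jl}=v_{ab}/n$ when $j$ is in group $a$ and $l\ne j$ is in group $b$. In a symmetric equilibrium of the game in Example 2.1 with discrete types, all senders of a given type face such a problem with the same $(u,v)$.

Let $\hat m_a$ be the link frequency in group $a$. Let $n\hat\Sigma$ be the sample covariance matrix of the senders' $T$ link counts. Define

$$
\hat W=\operatorname{diag}\big(\nu_af(F^{-1}(\hat m_a))\big),\qquad \hat\Omega=\operatorname{diag}\big(\nu_a\hat m_a(1-\hat m_a)\big),
$$

$$
\tilde v=\hat W^{-1}-\hat\Sigma^{-1/2}\big(\hat\Sigma^{1/2}\hat W^{-1}\hat\Omega\hat W^{-1}\hat\Sigma^{1/2}\big)^{1/2}\hat\Sigma^{-1/2},\qquad \tilde u=F^{-1}(\hat m)-\tilde V\hat m .
$$

Here $\tilde V$ is built from $\tilde v$, and we identify vectors that are constant within groups with elements of $\mathbb R^T$.

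**Corollary 4.1.** *Suppose that $N\asymp n$ individuals share the payoffs $(u,v)$, and that Assumptions 1–2 hold uniformly in a neighborhood of the true value $(u_0,v_0)$. Leave $u$ and the symmetric matrix $v$ unrestricted. Then Assumption 3 holds for*

$$
\vartheta=\big(\sqrt n(u+Vm-t),\ v-v_0\big),
$$

*with $m$ and $t$ held at their true values. Thus $v$ is estimated efficiently at the rate $\sqrt n$, and $u+Vm$ at the rate $n$. With probability tending to one, $(\tilde u,\tilde v)$ lies in the ball of Theorem 4.1(i).*

*Proof.* See Appendix A.3.

In the specification of Ridder and Sheng with triadic closure only, $v_{ab}=(p_{ab}+p_{ba})\gamma_1(a,b)+O(1/n)$, where $p_{ab}$ is a link probability between types. The corollary therefore identifies $\gamma_1(a,b)$ for every pair of types, whatever the separable payoffs are. Marginal link probabilities cannot do this, since the unrestricted separable payoffs already use all $T^2$ of them. With one type, the estimator inverts the relation

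$$
\operatorname{Var}(\text{out-degree})\sim\frac{n\,m(1-m)}{(1-f(t)v)^2}.
$$

Like other uses of excess variance, this relies on the absence of unobserved individual effects.

## 5 Extension to Supermodular Games

Now let $j$ index $n$ players with complete information. Player $j$ receives $g_j(h_j(g)-\epsilon_j)$, where $V$ is nonnegative with zero diagonal but need not be symmetric. The pure Nash equilibria are the stable vectors. By Tarski's theorem there is a least one, $G^-$, which is the outcome selected in Graham and Pelican (2023).

**Assumption 4.** *There are $m$ and $t=u+Vm$ with $m=F(t)$, and a constant $\kappa>0$, such that for all $w\in\mathbb R^n_+$,*

$$
\max_j\big\{w_j-[V(m-F(t-w))]_j\big\}\ge\kappa\|w\|_\infty .
$$

This is a uniform way of requiring that $m$ be the least solution of $m=F(u+Vm)$ and that it be locally stable. Higher solutions may exist.

**Theorem 5.1.** *Under Assumptions 1 and 4, the conclusion of Theorem 3.1 holds for $G^-$, with $\kappa$ in place of $\lambda$ and*

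$$
\mathcal L(g)=Q(g)\det\big(I-\operatorname{diag}(g_jr_j(g))\,V\big).
$$

*Proof.* See Appendix A.4.

The selection rule enters only through the weights on the hazards. The optimum gives weight $\frac12$ to every option. The least equilibrium gives weight one to the players who act and zero to the others.

Suppose that both theorems apply with the same $m$. The proofs show that each outcome lies in both sets $\mathcal G$ with probability $1-O(n^{-A})$, and that there both determinants equal $\det(I-DV)+O(n^{-1/2+\alpha})$. The laws of $G$ and $G^-$ are therefore within $O(n^{-1/2+\alpha})$ in total variation.

## 6 Conclusion

The likelihood of a large portfolio of interacting choices is its pseudo-likelihood times a determinant. The approximation is accurate enough for efficient inference from a single network, and it reveals information about complementarities that marginal link probabilities miss.

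Our results require interactions of order $1/n$, a known shock distribution, and a unique maximum of the large portfolio problem. In the network game, Theorem 4.1 treats beliefs as known or, as in Corollary 4.1, absorbs them into free payoff parameters. It does not impose the additional restrictions that equilibrium places on those parameters. Sparse networks and unobserved individual effects remain open.

## A Appendix

**Notation.** The positive constants $C,c$ may change from line to line. They depend only on the constants in the assumptions and on fixed exponents and tolerances. We take $n$ large; for small $n$, Theorems 3.1 and 5.1 hold with $\mathcal G$ empty. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. We use the inequalities of Hoeffding, Azuma and Bernstein (Boucheron, Lugosi and Massart, 2013).

### A.1 Preliminary Lemmas

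A *point system* consists of $n$ independent random subsets of $\mathbb R$, indexed by $j$. Each is either a single point or a Poisson process, with density or intensity at most a constant $\bar f$. Throughout, $V$ has zero diagonal and $|V_{jl}|\le B/n$.

We use Bernstein's inequality in the following form. Consider a function bounded by one and supported on a region that contains $O(k)$ points on average. Its sum over the points deviates from its mean by more than $\delta k$ with probability at most $2e^{-ck}$.

For $w\in\mathbb R^n$, let $S(w)$ consist of the points $(j,y)$ with $y$ between $0$ and $w_j$, inclusive. Put $\bar z(w)=\mathbb Ez(S(w))$ and $\bar M(w)=\mathbb EM(S(w))$.

**Lemma A.1.** *Fix $C_0,\delta,\beta>0$. Let $k\ge n^\beta$, and let $\chi:\mathbb R\to[-C_0k/n,C_0k/n]$ be 2-Lipschitz, applied coordinatewise. Outside an event of probability $e^{-ck}$,*

$$
|M(S)-\bar M(w)|\le\delta k^2/n,\qquad\|V(z(S)-\bar z(w))\|_\infty\le\delta k/n
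$$

*for every $w=\chi(Vx)$ with $\|x\|_1\le C_0k$, and every $S$ that differs from $S(w)$ only by points at $y=w_j$.*

*Proof.* Each such $x$ is the mean of a random vector whose values are $0$ or $\pm C_0k$ times a unit coordinate vector. Average $\lceil\sqrt k\rceil$ independent copies. For any fixed $\eta>0$, Hoeffding's inequality and a union bound over coordinates give a realization $\tilde x$ with $\|V(\tilde x-x)\|_\infty\le\eta k/n$. So every $w$ is within $2\eta k/n$, in sup norm, of one of at most $(2n+1)^{\lceil\sqrt k\rceil}=e^{o(k)}$ nonrandom vectors $\tilde w=\chi(V\tilde x)$.

For each $\tilde w$, Bernstein's inequality gives the following except with probability $Cne^{-ck}$. The two bounds hold for $S(\tilde w)$ with $\delta/2$, and at most $8\bar f\eta k$ points satisfy $|y-\tilde w_j|\le2\eta k/n$. Take a union bound over $\tilde w$.

The sets $S$ and $S(\tilde w)$ differ only in those points. Passing from $\tilde w$ to $w$ therefore changes $M$ and $\bar M$ by $O(\eta k^2/n)$, and $Vz$ and $V\bar z$ by $O(\eta k/n)$. Choose $\eta$ small. ∎

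For each $k$, Bernstein's inequality also shows that, outside an event of probability $2e^{-ck}$,

$$
\text{at most }k/4\text{ points have }|y|\le k/(16\bar fn). \tag{A.1}
$$

**Lemma A.2.** *Let $V$ be symmetric. Suppose that $\bar M(w)\ge\frac{1+\kappa}2\bar z(w)'V\bar z(w)$ for all $w$, where $\kappa\in(0,1]$ is a constant. Then for each $\beta>0$, w.o.p., every finite $S$ with $|S|\ge n^\beta$ satisfies $\Gamma(S)\ge c|S|^2/n$.*

*Proof.* Fix a power of two $k\ge n^\beta$, and consider sets with $k/2<|S|\le k$. Write $\Gamma_\kappa(S)=M(S)-\frac{1+\kappa}2z(S)'Vz(S)$. Let $\mathcal N$ be the set of points with $|y|\le2Bk/n$. Outside an event of probability $2e^{-ck}$, we have $|\mathcal N|\le8\bar fBk$.

Let $S^*$ minimize $\Gamma_\kappa$ over subsets of $\mathcal N$. Since $V_{jj}=0$, adding a point $(j,y)$ changes $\Gamma_\kappa$ by $|y|-(1+\kappa)\operatorname{sign}(y)(Vz)_j$. Hence, apart from endpoints, $S^*=S(w)$, where $w$ is $(1+\kappa)Vz(S^*)$ clipped to $[-2Bk/n,2Bk/n]$. Apply Lemma A.1 and the identity $z'Vz-\bar z'V\bar z=(z+\bar z)'V(z-\bar z)$. This gives

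$$
\Gamma_\kappa(S^*)\ge\bar M(w)-\tfrac{1+\kappa}2\bar z(w)'V\bar z(w)-C\delta k^2/n\ge-C\delta k^2/n,
$$

where $C$ does not depend on $\delta$.

If $|S|\le k$, removing a point outside $\mathcal N$ lowers $\Gamma_\kappa$. So $\Gamma_\kappa(S)\ge\Gamma_\kappa(S\cap\mathcal N)\ge-C\delta k^2/n$. By (A.1), $M(S)\ge k^2/(64\bar fn)$. Since $(1+\kappa)\Gamma=\Gamma_\kappa+\kappa M$, a small $\delta$ gives the claim at this scale. The failure probabilities $Ce^{-ck}$ sum to at most $Ce^{-cn^\beta}$. ∎

**Lemma A.3.** *Let $\mu^0_1,\dots,\mu^0_n$ be independent random vectors in $[0,C]^2$, and let $\mu^*=\mathbb E\mu^0$. Suppose that the partial derivatives of $\varphi$ of order $r=1,2,3$ are bounded by $C(K/n)^r$ on $[0,C]^{2n}$, where $1\le K\le\sqrt n$. Then for each $\beta>0$, w.o.p.,*

$$
\begin{aligned}
|\varphi(\mu^0)-\varphi(\mu^*)|&\le CKn^{-1/2+\beta},\\
\|\nabla\varphi(\mu^0)-\nabla\varphi(\mu^*)\|_\infty&\le CK^2n^{-3/2+\beta},\\
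|\varphi(\mu^0)-\varphi(\mu^*)-\nabla\varphi(\mu^*)'(\mu^0-\mu^*)|&\le CK^2n^{-1+2\beta}.
\end{aligned}
$$

*Proof.* Let $\mu^{(j)}$ agree with $\mu^0$ in its first $j$ blocks and with $\mu^*$ in the others. By Taylor's theorem, $\varphi(\mu^{(j)})-\varphi(\mu^*)$ is a martingale with increments $O(K/n)$, plus a remainder $O(K^2/n)$. Azuma's inequality gives the first bound. The same argument, applied to each partial derivative, gives the second bound simultaneously at all $\mu^{(j)}$.

Up to $O(K^2/n)$, the third expression is the absolute value of the martingale

$$
\sum_j\big[\nabla_j\varphi(\mu^{(j-1)})-\nabla_j\varphi(\mu^*)\big]'(\mu^0_j-\mu^*_j).
$$

Stop it when a bracket first violates the second bound, and apply Azuma's inequality again. ∎

Finally, for any diagonal matrix $\operatorname{diag}(x)$,

$$
\det(I-\operatorname{diag}(x)V)=\sum_{J\subseteq\{1,\dots,n\}}(-1)^{|J|}\det(V_J)\prod_{j\in J}x_j,\qquad|\det V_J|\le\big(B\sqrt{|J|}/n\big)^{|J|}, \tag{A.2}
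$$

by expansion in principal minors and Hadamard's inequality. There are at most $n^k/k!$ sets of size $k$. Hence, for bounded $x$, the partial derivatives of order $r\le3$ of this determinant are $O(n^{-r})$.

### A.2 Proofs in Section 3

**Proof of Proposition 3.1.** Here $n$ is fixed. Put $H=D^{-1}-V$. For each $j$, let $(e_{j,k})_{k\in\mathbb Z}$ be increasing, with $e_{j,0}=0$ and gaps $\eta_{j,k}=e_{j,k+1}-e_{j,k}$. The gaps are all independent, and exponential with mean $1/d_j$. Define $c_j$ on $\mathbb Z$ by $c_j(0)=0$ and $c_j(k)-c_j(k-1)=e_{j,k}$, and put

$$
\Phi(x)=\sum_jc_j(x_j)-\tfrac12x'Vx,\qquad x\in\mathbb Z^n .
$$

By the strong law, $e_{j,k}=k/d_j+o(|k|)$. So $\Phi(x)=\frac12x'Hx+o(\|x\|^2)$ almost surely.

Let $\mathcal C_x$ be the set of $b\in\mathbb R^n$ for which $x$ maximizes $b'x-\Phi(x)$ over $\mathbb Z^n$. Since $H$ is positive definite, these cells cover $\mathbb R^n$. Any two of them meet within a hyperplane. Changing one coordinate of $x$ by one shows that $b\in\mathcal C_x$ implies

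$$
e_{j,x_j}\le b_j+(Vx)_j\le e_{j,x_j+1}\quad\text{for all }j. \tag{A.3}
$$

We calculate the mean volume of a cell in two ways.

First, (A.3) gives $b=Hx+o(\|x\|)+O(1)$. Fix $\delta>0$. For large $L$, the union of the cells with $x\in[-L,L]^n$ contains the image of $(1-\delta)[-L,L]^n$ under $H$. It is contained in the image of $(1+\delta)[-L,L]^n$. Hence, almost surely,

$$
(2L+1)^{-n}\sum_{x\in[-L,L]^n}\operatorname{vol}(\mathcal C_x)\to\det H .
$$

By (A.3), $\operatorname{vol}(\mathcal C_x)\le\prod_j\eta_{j,x_j}$, so these averages are bounded in $L^2$. Also, $\mathcal C_x$ is a translate of the cell at zero computed from the shifted gaps $(\eta_{j,x_j+k})$. All the volumes therefore have the same distribution. Taking expectations gives $\mathbb E\operatorname{vol}(\mathcal C_0)=\det H$.

Second, $\mathbb E\operatorname{vol}(\mathcal C_0)=\int\Pr(b\in\mathcal C_0)\,db$, and $b\in\mathcal C_0$ requires $0\le b_j\le\eta_{j,0}$. Change variables from $(b_j,\eta_{j,0})$ to $(b_j,\eta_{j,0}-b_j)$. The measure $d_je^{-d_j\eta_{j,0}}\,d\eta_{j,0}\,db_j$ becomes $d_j^{-1}$ times the law of two independent exponentials with rate $d_j$. Under this law, the points $e_{j,k}-b_j$ form a Poisson process on $\mathbb R$.

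The quantity $c_j(z_j)-b_jz_j$ is the sum of $|y|$ over the $|z_j|$ points nearest zero on the side $\operatorname{sign}z_j$. This is the least cost of a set of points with net count $z_j$. So $b\in\mathcal C_0$ if and only if no set is improving. Thus

$$
\det H=\Pr(\text{no set is improving})\prod_jd_j^{-1},
$$

which proves the proposition. ∎

**Proof of Theorem 3.1.** We may assume that $\alpha\le1/2$. Put $\beta=\alpha/6$ and $K=n^\beta$.

Adding or removing one point changes $\frac12z'Vz$ by at most $B\|z\|_1/n$. Therefore every point of an inclusion-minimal improving set $S$ satisfies

$$
|y|\le B|S|/n. \tag{A.4}
$$

*Step 1: A reference portfolio.* Let $G^0_j=1\{\epsilon_j\le t_j\}$, and consider the point system $y^0_j=\epsilon_j-t_j$. For this system, (2.2) and Assumption 2 give

$$
\bar M(w)-\tfrac12\bar z(w)'V\bar z(w)=\Psi(m)-\Psi(m+\bar z(w))\ge\lambda\|\bar z(w)\|^2 .
$$

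The operator norm of $V$ is at most $B$, and $\bar M\ge0$. So Lemma A.2 applies with $\kappa=\min\{1,\lambda/B\}$.

By Hoeffding's inequality, w.o.p.,

$$
\|V(G^0-m)\|_\infty\le n^{-1/2+\beta}. \tag{A.5}
$$

Let $S$ be the set of reference points at which $G$ and $G^0$ differ. Then

$$
0\ge U(G^0)-U(G)=\Gamma(S)-z(S)'V(G^0-m).
$$

Lemma A.2 now gives, w.o.p.,

$$
\|G-G^0\|_1\le Cn^{1/2+\beta}. \tag{A.6}
$$

*Step 2: The Poisson model.* For $\mu=(\mu_j^+,\mu_j^-)_{j\le n}$, give index $j$ a Poisson process with intensity $\mu^+_j$ on the positive half-line and $\mu_j^-$ on the negative half-line. Let $p_K(\mu)$ be the probability that no set of at most $K$ points is improving. Define

$$
q(\mu)=\det\big(I-\tfrac12\operatorname{diag}(\mu^++\mu^-)V\big),\qquad\varphi=p_K-q,\qquad\mu^*=(d_j,d_j)_{j\le n}.
$$

By (A.4), the event in $p_K$ depends only on points with $|y|\le BK/n$. The derivative of a Poisson expectation with respect to an intensity is the integral, over the location of an added point, of the expected change that the point causes (Last and Penrose, 2017, Chapter 19). So the derivatives of $p_K$ of order $r$ are at most $(2BK/n)^r$. With (A.2), this shows that $\varphi$ satisfies the hypothesis of Lemma A.3, and that $q$ satisfies it with $K=1$.

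Let $\|\tilde d-d\|_\infty\le1/n$ and $\tilde D=\operatorname{diag}(\tilde d)$. By (2.2), $\tilde D^{-1}-V\succeq\lambda I$. For the Poisson system with intensities $\tilde d$ on both sides, $\bar z(w)=\tilde Dw$ and $\bar M(w)=\frac12\bar z'\tilde D^{-1}\bar z$. Lemma A.2 thus excludes, w.o.p., improving sets with more than $K$ points. By Proposition 3.1, $\varphi(\tilde d,\tilde d)=O(n^{-3})$.

Reversing the sign of every point leaves $\Gamma$ unchanged. So $\varphi$ is invariant under the exchange of $\mu^+$ and $\mu^-$, and $\partial\varphi/\partial\mu_j^+=\partial\varphi/\partial\mu_j^-$ at $\mu^*$. Taking a difference quotient with step $1/n$ in $\tilde d_j$ gives

$$
|\varphi(\mu^*)|\le Cn^{-3},\qquad\|\nabla\varphi(\mu^*)\|_\infty\le Cn^{-2}. \tag{A.7}
$$

The eigenvalues of $D^{1/2}VD^{1/2}$ are at most $1-c$, sum to zero, and have a bounded sum of squares. Since $\ln(1-x)\ge-x-Cx^2$ for $x\le1-c$, we have $q(\mu^*)=\det(I-DV)\ge c$.

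*Step 3: The set $\mathcal G$.* Define

$$
\mu^0_j=\Big(\frac{(1-G^0_j)d_j}{1-m_j},\ \frac{G^0_jd_j}{m_j}\Big).
$$

These vectors are independent and bounded, with mean $\mu^*_j$. Call a value $g^0$ of $G^0$ *good* if:

- (a) (A.5) holds;
- (b) given $G^0=g^0$, the bound $\Gamma(S)\ge c|S|^2/n$ holds for all reference sets with $|S|\ge K/2$, except with probability $1/n$;
- (c) the bounds of Lemma A.3 hold at $\mu^0$ for $\varphi$ and $q$.

By Lemmas A.2–A.3 and Markov's inequality, $G^0$ is good w.o.p. Let $\mathcal G$ consist of all portfolios within Hamming distance $n^{1/2+2\beta}$ of a good value. By (A.6), $G\in\mathcal G$ w.o.p.

For the rest of the proof, fix $g\in\mathcal G$ and a corresponding good $g^0$. Let $E$ be the set of coordinates at which they differ. Then

$$
|E|\le n^{1/2+2\beta},\qquad\delta_n:=\|h(g)-t\|_\infty\le Cn^{-1/2+2\beta}.
$$

*Step 4: Large deviations from $g$ are not improving.* Draw the margins $y_j$ conditionally on $g$ being stable. Draw the reference margins $y_j^0$ conditionally on $G^0=g^0$.

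For $j\notin E$, the two margins have the same sign. On $[0,B+1]$, the densities of their absolute values are bounded above and below, and their ratio is $1+O(\delta_n)$. Under the quantile coupling, therefore, $|y^0_j|\le(1+C\delta_n)|y_j|$ whenever $|y_j|\le B$.

For an integer $s\in[K,n]$, the expected number of $j\in E$ with $|y_j|\le Bs/n$ is at most $Csn^{-1/2+2\beta}=o(s^{3/4})$. By Bernstein's inequality, w.o.p. this number is at most $s^{3/4}$ for every such $s$.

Suppose that a minimal improving set $S$ has size $s>K$. By (A.4), it contains at most $s^{3/4}$ indices from $E$. Delete them, and let $S^0$ be the set of reference points with the remaining indices. Then $|S^0|\ge s/2$, and

$$
\Gamma(S^0)\le\Gamma(S)+C\delta_ns^2/n+Bs^{7/4}/n .
$$

Since $\Gamma(S)<0$, this violates the bound in (b). Let $\rho_K(g)$ be the conditional probability that no set of at most $K$ points is improving. We have shown that

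$$
\rho(g)=\rho_K(g)+O(1/n).
$$

*Step 5: Small deviations.* Put $\mu_j(g)=\big((1-g_j)r_j(g),\ g_jr_j(g)\big)$, so that $q(\mu(g))=\Delta(g)$. On $[0,BK/n]$, the conditional density of $|y_j|$ is $r_j(g)+O(K/n)$. Restricted to this window, the point $y_j$ is therefore within $O(K^2/n^2)$ in total variation of the Poisson process with intensities $\mu_j(g)$. Summing over $j$ gives

$$
\rho_K(g)=p_K(\mu(g))+O(K^2/n).
$$

We also have $\|\mu(g)-\mu^0\|_1\le C(|E|+n\delta_n)\le Cn^{1/2+2\beta}$. By (c) and (A.7),

$$
|\varphi(\mu^0)|\le CK^2n^{-1+2\beta},\qquad\|\nabla\varphi(\mu^0)\|_\infty\le CK^2n^{-3/2+\beta}.
$$

Taylor's theorem around $\mu^0$ then gives $|\varphi(\mu(g))|\le CK^2n^{-1+4\beta}$. Combining the last two steps,

$$
\rho(g)=\Delta(g)+O(n^{-1+6\beta}).
$$

Finally, (c) and the derivative bound for $q$ give $\Delta(g)=q(\mu^*)+O(n^{-1/2+2\beta})\ge c$. Since $P(g)=Q(g)\rho(g)$, the theorem follows. ∎

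**Proof of Corollary 3.1.** The first claim follows by summing the errors in Theorem 3.1. For the second, the normalized restriction of $\mathcal L_i$ to $\mathcal G_i$ is within squared Hellinger distance $O(n^{-2+2\alpha})$ of $P_i$. Squared Hellinger distance is subadditive over products, and total variation is at most a constant times Hellinger distance. ∎

### A.3 Proofs in Section 4

**Proof of Theorem 4.1.** Put $\beta=1/100$. We suppress $i$ in Steps 1–3, and write $\ell_\vartheta(g)=\ln\mathcal L_\vartheta(g)$. Let $\mathcal G_\vartheta$ be the set constructed in the proof of Theorem 3.1, on which the relative error is $O(n^{-1+6\beta})$. We shrink the fixed ball of parameter values when necessary.

*Step 1: Common typical sets.* Let $x=m(\vartheta)-m$. By Assumption 2, the optimality of $m(\vartheta)$, and Assumption 3(iii),

$$
\lambda\|x\|^2\le\sum_k\vartheta_k\big[(u^k+V^km)'x+\tfrac12x'V^kx\big]\le C\|\vartheta\|(\|x\|+\|x\|^2).
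$$

So $\|x\|\le C$, and hence $\|t(\vartheta)-t\|_\infty\le Cn^{-1/2}$. With common shocks, the reference portfolios at any two parameter values thus differ in $O(\sqrt n)$ coordinates w.o.p. By (A.6), for any $\vartheta$ and $\vartheta'$, the optimal portfolio at $\vartheta'$ is w.o.p. within $Cn^{1/2+\beta}$ of the reference portfolio at $\vartheta$. In particular, it lies in $\mathcal G_\vartheta$ w.o.p.

*Step 2: Derivative bounds.* Let $\mathcal T$ be the set of $g$ for which, throughout the ball, $\Delta_\vartheta(g)\ge c$ and the first three derivatives of $\ell_\vartheta(g)$ are at most $Cn^{2\beta}$. We claim that $G\in\mathcal T$ w.o.p. under every parameter value.

Write $G-m=\xi+z$, where $\xi=G^0-m$ has independent centered coordinates and $\|z\|_1\le Cn^{1/2+\beta}$. The regressors $x^k=u^k+V^kG$ and the vector $h(G)-t$ have sup norm $O(n^{-1/2+\beta})$ w.o.p. This bounds the second and third derivatives of $\ln Q_\vartheta(G)$.

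Up to $O(n^{2\beta})$, the first derivative at zero is

$$
(G-m)'A(u^k+V^km)+(G-m)'AV^k(G-m),\qquad A=\operatorname{diag}\Big(\frac{d_j}{m_j(1-m_j)}\Big).
$$

The matrix $AV^k$ has zero diagonal and bounded Frobenius norm. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) therefore gives $\Pr(|\xi'AV^k\xi|>s)\le2e^{-cs}$ for $s\ge1$. The other terms are $O(n^{2\beta})$ w.o.p., by Hoeffding's inequality and the bound on $\|z\|_1$. The bound on second derivatives extends this to the ball.

Differentiating (A.2) term by term shows that the first three derivatives of $\Delta_\vartheta(g)$ are bounded. Since $\Delta_0\ge c$ on $\mathcal G_0$, the determinant stays bounded away from zero on a small ball. This proves the claim.

*Step 3: The information identities.* Let $\|\vartheta\|\le n^{-1/3}$, so that $e^{\ell_\vartheta-\ell_0}\le2$ on $\mathcal T$. The set $\mathcal H=\mathcal T\cap\mathcal G_0\cap\mathcal G_\vartheta$ has overwhelming probability under both $0$ and $\vartheta$. Applying Theorem 3.1 at both values gives

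$$
\mathbb E_0[e^{\ell_\vartheta-\ell_0}1_{\mathcal T}]=1+O(n^{-1+6\beta}).
$$

By Taylor's theorem, the left side also equals

$$
1+\vartheta'\mathbb E_0[\zeta1_{\mathcal T}]+\tfrac12\vartheta'\mathbb E_0[(\zeta\zeta'+\nabla^2\ell_0)1_{\mathcal T}]\vartheta+O(\|\vartheta\|^3n^{6\beta}+n^{-2}). \tag{A.8}
$$

Evaluate both expressions at $\pm\vartheta$ with $\|\vartheta\|=n^{-1/3}$. Subtracting and adding gives

$$
\mathbb E_0[\zeta1_{\mathcal T}]=O(n^{-2/3+6\beta}),\qquad\mathbb E_0[(\zeta\zeta'+\nabla^2\ell_0)1_{\mathcal T}]=O(n^{-1/3+6\beta}). \tag{A.9}
$$

*Step 4: Part (i).* Define $\mathcal I_n=N^{-1}\sum_i\mathbb E_0[\zeta_i\zeta_i'1_{\mathcal T_i}]$. Independence and Step 2 give $\hat{\mathcal I}-\mathcal I_n=o_p(1)$, so $\mathcal I_n\succeq cI$ by Assumption 3(iv).

After truncation to $\mathcal T_i$, the summands of $Z_n$ are $O(n^{-1/2+2\beta})$. By (A.9), their total mean is $O(n^{-1/6+6\beta})$. Lindeberg's theorem gives $Z_n\xrightarrow{d}N(0,I)$.

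By (A.9) and the bound on third derivatives, $-N^{-1}\nabla^2\ell(\vartheta)=\mathcal I_n+o_p(1)$ uniformly on $\|\vartheta\|\le n^{-1/5}$. Part (i) follows by Taylor expansion. The same expansion gives

$$
\ell(\vartheta_n)-\ell(0)=x_n'Z_n-\tfrac12\|x_n\|^2+o_p(1).
$$

*Step 5: Part (ii).* On $\mathcal H_i$, write

$$
P_{i,\vartheta_n}/P_{i,0}=\exp(\ell_{i,\vartheta_n}-\ell_{i,0}+e_i),
$$

and put $e_i=0$ elsewhere. Then $|e_i|\le Cn^{-1+6\beta}$, and it remains to show that $\sum_ie_i=o_p(1)$.

The expectation of this ratio on $\mathcal H_i$ is $P_{i,\vartheta_n}(\mathcal H_i)=1-O(n^{-2})$. Since $\|\vartheta_n\|=O(n^{-1/2})$, (A.8) and (A.9) show that the same expectation without $e_i$ is $1+O(n^{-7/6+6\beta})$. On $\mathcal H_i$ we also have $\ell_{i,\vartheta_n}-\ell_{i,0}=O(n^{-1/2+2\beta})$. Subtracting the two expectations gives $\mathbb E_0e_i=O(n^{-7/6+6\beta})$. So $\sum_ie_i$ has mean $O(n^{-1/6+6\beta})$ and variance $O(n^{-1+12\beta})$. ∎

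**Proof of Corollary 4.1.** Keep $\beta=1/100$, and write $v$ for the true matrix. By uniqueness, $m$ and $t$ are constant within groups. Assumption 3(i)–(iii) holds by construction. Let $W$ and $\Omega$ be the population versions of $\hat W$ and $\hat\Omega$. Restricting (2.2) to vectors that are constant within groups gives $H:=W^{-1}-v\succeq cI$.

Let $Y_a=n^{-1/2}\sum_{j\in a}(G_j-m_a)$, and define $Y^0$ from $G^0$ in the same way. By (A.6), $\|Y\|\le Cn^\beta$ w.o.p. For $j$ in group $a$,

$$
h_j(G)=t_a+(vY)_a/\sqrt n+O(1/n).
$$

Apply Bernstein's inequality on a grid of mesh $1/n$, and use monotonicity. W.o.p., uniformly in $|x|\le Cn^{-1/2+\beta}$,

$$
n^{-1/2}\sum_{j\in a}\big(1\{\epsilon_j\le t_a+x\}-1\{\epsilon_j\le t_a\}\big)=\sqrt n\,W_{aa}x+O(n^{-1/4+\beta}).
$$

Since $G$ is stable, it follows that w.o.p.

$$
WHY=Y^0+O(n^{-1/4+\beta}). \tag{A.10}
$$

The vector $Y^0$ is asymptotically normal with covariance $\Omega$. So $Y$ is asymptotically normal, with covariance $\Sigma$ satisfying $H\Sigma H=W^{-1}\Omega W^{-1}$. This equation has a unique positive definite solution $H$, which is the matrix root used in $\tilde v$.

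By (A.10), both $\hat\Sigma-\Sigma$ and $\sqrt n(\hat m-m)$ are $O_p(n^{-1/4+\beta})$. Hence $(\tilde u,\tilde v)$ corresponds to $\|\vartheta\|=O_p(n^{-1/4+\beta})=o_p(n^{-1/5})$.

It remains to verify Assumption 3(iv). The convergence $\hat{\mathcal I}-\mathcal I_n=o_p(1)$ did not use that condition, so it suffices to bound $\mathcal I_n$ below. In a unit direction $(\dot t,\dot v)$, the regressor of option $j\in a$ is

$$
(\dot t+\dot vY)_a/\sqrt n-\dot v_{aa}(G_j-m_a)/n .
$$

Expanding the binary choice scores around $t$ shows that the score in this direction is

$$
(\dot t+\dot vY)'\Lambda Y+b_n+o_p(1),\qquad\Lambda=W\Omega^{-1}WH,
$$

where $b_n$ is bounded and nonrandom. The term $b_n$ collects the second part of the regressor, by the law of large numbers, and the derivative of $\ln\Delta$. In the latter, the terms that differentiate a hazard are $O_p(n^{-1/2+\beta})$. The remaining terms concentrate by (A.2), (A.6) and Lemma A.3.

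Pass to a subsequence along which all these finite-dimensional quantities converge. The limit of the score is a quadratic polynomial in a nondegenerate normal vector. It is constant only if $\dot t=0$ and $\dot v\Lambda+\Lambda'\dot v=0$. The matrix $\Lambda$ is a product of two positive definite matrices, so its eigenvalues are positive. The last equation therefore forces $\dot v=0$. Thus the limit has positive variance in every unit direction, and Fatou's lemma gives $\mathcal I_n\succeq cI$. ∎

### A.4 Proofs in Section 5

**Proof of Theorem 5.1.** We follow the proof of Theorem 3.1, with the same $\beta$, $K$, $D$ and $G^0$.

For a finite set $S$ of negative points, let $z^-(S)=-z(S)$ be its vector of counts. Call a nonempty $S$ *removable* if $|y|<(Vz^-(S))_j$ for every $(j,y)\in S$.

An equilibrium $g$ is the least one if and only if no set is removable. Indeed, the players who stop acting in a lower equilibrium form a removable set. Conversely, if $S$ is removable, the best response to $g-z^-(S)$ is at most $g-z^-(S)$. Tarski's theorem then gives a lower equilibrium. Every point of a removable set satisfies (A.4).

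*Step 1: Linear bounds.* Letting $w$ tend to zero along a ray in Assumption 4 gives

$$
\max_j(w-VDw)_j\ge\kappa\|w\|_\infty\quad\text{for }w\ge0 .
$$

Applied to a Perron vector, this bounds the spectral radius of $VD$ by $1-\kappa$. Applied to $(I-VD)^{-1}\mathbf 1\ge0$, it bounds the sup norm of that vector by $1/\kappa$. The same statements hold with $\kappa/2$ when $\|\tilde d-d\|_\infty\le1/n$.

The eigenvalues of $DV$ sum to zero, and their squared moduli have a bounded sum. Hence $\det(I-DV)\ge c$.

*Step 2: The Poisson identity.* We claim that in the Poisson system with intensities $\tilde d$, the probability that no set is removable is $\det(I-\tilde DV)$.

Use the construction in the proof of Proposition 3.1. Call $x\in\mathbb Z^n$ an equilibrium at $b$ if it satisfies (A.3) with a strict upper inequality. The corresponding best response map is monotone. Let $\omega=(I-\tilde DV)^{-1}\mathbf 1$, so that $\tilde DV\omega=\omega-\mathbf 1$. For large $L$, the map sends the lattice points of $[-L\omega,L\omega]$ into that interval. By (A.3), the set of equilibria is bounded. So a least equilibrium exists for every $b$.

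Let $\mathcal C_x$ be the set of $b$ at which $x$ is the least equilibrium. These cells partition $\mathbb R^n$, satisfy (A.3), and are translates of the cell at zero for shifted gaps. The Tarski argument above shows that the equilibrium $x=0$ is least exactly when no set is removable. Both volume calculations therefore apply unchanged and prove the claim.

*Step 3: Replacement for Lemma A.2.* Consider the reference system or the Poisson system. We claim that, w.o.p., every set $S$ of at least $K/2$ negative points contains a point with

$$
|y|>(Vz^-(S))_j+c_1|S|/n, \tag{A.11}
$$

where $c_1>0$ is a small constant.

Suppose that $k/2<|S|\le k$ and that (A.11) fails at every point of $S$. Put $w=Vz^-(S)+(c_1k/n)\mathbf 1$, so that $S\subseteq S(-w)$. Since $V\ge0$, Lemma A.1 gives

$$
w+V\bar z(-w)\le(c_1+\delta)(k/n)\mathbf 1 .
$$

Here $-\bar z(-w)$ is $m-F(t-w)$ in the reference system and $\tilde Dw$ in the Poisson system. Assumption 4 and Step 1 thus imply $\|w\|_\infty\le2(c_1+\delta)k/(\kappa n)$. But (A.1) gives $\|w\|_\infty>k/(16\bar fn)$. This is a contradiction for small $c_1$ and $\delta$. A union bound over powers of two $k$ proves the claim.

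*Step 4: The bound (A.6) holds for $G^-$.* Put

$$
\bar w=2n^{-1/2+\beta}(I-VD)^{-1}\mathbf 1,\qquad\bar G_j=1\{\epsilon_j\le t_j+\bar w_j\}.
$$

By Hoeffding's inequality and Taylor's theorem, w.o.p.,

$$
h(\bar G)\le t+VD\bar w+2n^{-1/2+\beta}\mathbf 1=t+\bar w .
$$

So the best response to $\bar G$ is at most $\bar G$, and $G^-\le\bar G$. Moreover, $\|\bar G-G^0\|_1\le Cn^{1/2+\beta}$ w.o.p.

Next, let $S$ consist of the reference points with $G^0_j=1$ and $G^-_j=0$. Since $G^-\ge G^0-z^-(S)$, (A.5) shows that each of them satisfies $|y|<(Vz^-(S))_j+n^{-1/2+\beta}$. By (A.11), $|S|\le Cn^{1/2+\beta}$. Together these bounds give (A.6).

*Step 5: Conclusion.* Let $p_K(\mu)$ now be the Poisson probability that no set of at most $K$ points is removable, and put $q(\mu)=\det(I-\operatorname{diag}(\mu^-)V)$. The derivative bounds are unchanged. Neither function depends on $\mu^+$, so Steps 2–3 and a difference quotient give (A.7) directly. Define $\mathcal G$ as before, using (A.11) in condition (b).

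Under the coupling in Step 4 of the earlier proof, a removable set of size $s>K$ yields a reference set $S^0$ of size at least $s/2$. Every point of $S^0$ satisfies

$$
|y^0|\le(Vz^-(S^0))_j+C\delta_ns/n+Bs^{3/4}/n .
$$

This contradicts (A.11), so large removable sets have conditional probability $O(1/n)$. Step 5 of the earlier proof now applies verbatim, with $q(\mu(g))=\det(I-\operatorname{diag}(g_jr_j(g))V)$. ∎
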